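# A SHORT PROOF OF THE PÁLES–ZEIDAN SECOND-ORDER CONDITIONS FOR CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Páles and Zeidan obtained first- and second-order necessary conditions, along regular critical directions, for an abstract control problem in Banach spaces. Its objective and inequality constraints are Lipschitz and depend upon a compact parameter. It also has a constraint $G(x,u)\in\Gamma$ with $\Gamma$ convex, and equations subject to full rank, Fredholm, and compactness assumptions. We give a direct proof of their theorem under the original hypotheses. One upper limit replaces the second-order calculus of the nonsmooth data, a finite covering replaces the closed range theorem, and all the multipliers come from separating one open convex set from the origin. The two applications to ordinary differential equations with state constraints are derived as well.

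## 1. INTRODUCTION

With infinitely many inequality constraints, second-order necessary conditions contain an extra term $\sigma$, the envelope-like effect of Kawasaki [8]. Páles and Zeidan [13, Theorem 3] proved such conditions for a nonsmooth abstract control problem. They applied them to differential equations with pure state and mixed constraints [13, Theorems 4 and 5]. Abstract control problems were studied further in [11]. A penalization approach to second-order conditions for strong minima is given in [7].

The proof in [13] introduces a slack variable and shows, by Fredholm perturbation theory, that the resulting block operator has closed range. It then invokes the multiplier rule of a separate paper [12, Theorem 6], where the theory of $\sigma$, of the generalized second derivative $f^{\circ\circ}$, and of second-order variations of convex sets is developed. Our aim is to replace this whole chain by a short argument. There are three simplifications.

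1. The multipliers are constructed without reference to active sets, $f^{\circ\circ}$, or $\sigma$. Only the upper limit $q$ of $\varepsilon^{-2}\Phi(\omega,\hat z+\varepsilon d)$ is used, where $\Phi$ collects the objective and the inequalities. The support conditions follow from the integrability of $q$, and $\sigma$ enters at the end by completing a square.
2. No closed range theorem is needed. If the linearized equation does not have dense range, an annihilator of the range is a multiplier. If it does, a finite covering gives the estimate needed to solve the nonlinear equation.
3. A single separation gives one inequality, from which the first- and second-order conditions are read off. There is no slack variable, and no set of variations has to be characterized or dualized.

The general method of parabolic arcs and separation is classical [5], [1], and the support function term goes back to [8], [3]. Limits of the same kind as $q$ describe second-order tangent sets in smooth semi-infinite programming [4], [2]. The iteration in Lemma 2 is that of Graves [6]. Compactness and finite codimension are known sources of nontrivial multipliers; see [10]. Our contribution is to combine these devices into a direct proof of the full nonsmooth theorem.

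Sections 2–4 contain the complete proof. From functional analysis it uses only the Hahn–Banach, bounded inverse, and Riesz representation theorems. Sections 5 and 6 treat the applications.

## 2. SOLVING THE EQUALITY CONSTRAINTS

Throughout, $X,U,V,W,Y,Z,\mathcal Y$ are real Banach spaces, and operators are bounded and linear. We say that an operator $A:Z\to\mathcal Y$ has *property* (R) if $I-AB$ is compact for some operator $B:\mathcal Y\to Z$.

**Lemma 1.** *Let $A:X\times U\to W\times Y$ be the operator*
$$A(x,u)=(H_xx+H_uu,\ K_xx+K_uu).$$
*Suppose that $H_u$ has a right inverse operator $P$, that $K_u$ is compact, and that $K_x$ is Fredholm or, more generally, has property* (R). *Then $A$ has property* (R).

*Proof.* If $K_x$ is Fredholm, choose a closed complement $X_1$ of its kernel and a finite dimensional complement $Y_0$ of its range. The bijection $(x,y)\mapsto K_xx+y$ from $X_1\times Y_0$ to $Y$ has a bounded inverse. If $B_0$ is its first component, then $I-K_xB_0$ has finite rank.

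Thus, in either case, $I-K_xB_0$ is compact for some $B_0$. Put $B(w,y)=(B_0y,\ P(w-H_xB_0y))$. Then
$$(I-AB)(w,y)=\bigl(0,\ (I-K_xB_0)y-K_uP(w-H_xB_0y)\bigr),$$
and this operator is compact. □

**Lemma 2.** *Let $A:Z\to\mathcal Y$ have property* (R) *and dense range. Then there is $M>0$ with the following property. If a $\mathcal Y$-valued map $e$ is defined on the closed ball of radius $2M\|e(z_0)\|$ about $z_0$, and $e-A$ is Lipschitz there with constant $1/(4M)$, then $e$ has a zero in that ball.*

*Proof.* By compactness and density, the image of the unit ball under $I-AB$ is covered by finitely many balls of radius $1/4$ with centers $Aa_1,\dots,Aa_n$. So each unit vector $y$ satisfies $\|y-A(By+a_i)\|\le1/4$ for some $i$. Put $M=1+\|B\|+\max_i\|a_i\|$. By scaling, for every $y$ there is $R(y)\in Z$ with
$$\|R(y)\|\le M\|y\|,\qquad \|y-AR(y)\|\le\tfrac14\|y\|.$$
Set $z_{j+1}=z_j-R(e(z_j))$. As long as the iterates lie in the ball,
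$$\|e(z_{j+1})\|\le\|e(z_j)-AR(e(z_j))\|+\frac{\|z_{j+1}-z_j\|}{4M}\le\tfrac12\|e(z_j)\|.$$
By induction, $\|z_{j+1}-z_j\|\le2^{-j}M\|e(z_0)\|$. Hence the iterates remain in the ball and converge to a zero of $e$. □

## 3. A MULTIPLIER RULE

Fix $\hat z,d\in Z$ and an open neighbourhood $D$ of $\hat z$. A hat denotes evaluation at $\hat z$.

A map $L$ from $D$ to a Banach space is *strictly differentiable* at $\hat z$, with derivative $\hat L'$, if the Lipschitz constant of $L-\hat L'$ on a ball about $\hat z$ tends to zero with the radius. Put
$$L_\varepsilon(z):=\frac{L(\hat z+\varepsilon d+\varepsilon^2z)-\hat L-\varepsilon\hat L'd}{\varepsilon^2},\qquad \hat L''(d):=2\lim_{\varepsilon\to0+}L_\varepsilon(0).$$
For strictly differentiable $L$, the Lipschitz constant of $L_\varepsilon-\hat L'$ on any bounded set tends to zero with $\varepsilon$. Therefore, if $\hat L''(d)$ exists,
$$L_\varepsilon(z_\varepsilon)\to\hat L'z+\tfrac12\hat L''(d)\quad\text{whenever }z_\varepsilon\to z.\tag{1}$$

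For a convex set $\Gamma\subset V$ and $v_0,h\in V$, let $\Gamma^\circ(v_0,h)$ consist of those $v$ for which there is $\bar\varepsilon>0$ such that
$$v_0+\varepsilon h+\varepsilon^2v'\in\Gamma\quad\text{whenever }0<\varepsilon<\bar\varepsilon,\ \|v'-v\|<\bar\varepsilon.$$
This set is open and convex. We write $\delta^*(v^*;Q)=\sup_{v\in Q}v^*(v)$.

Let $\Omega$ be a compact metric space, and let $\mathcal M(\Omega)$ be the set of finite nonnegative Borel measures on it. These are automatically regular. Let $\Phi:\Omega\times D\to\mathbf R$ be Lipschitz in $z$ near $\hat z$, with a neighbourhood and a constant $\ell$ independent of $\omega\in\Omega$. Define
$$\Phi^\circ(\omega;z):=\limsup_{(\omega',z',\varepsilon)\to(\omega,\hat z,0+)}\frac{\Phi(\omega',z'+\varepsilon z)-\Phi(\omega',z')}{\varepsilon},$$
$$q(\omega):=\limsup_{(\omega',\varepsilon)\to(\omega,0+)}\frac{\Phi(\omega',\hat z+\varepsilon d)}{\varepsilon^2}\in[-\infty,+\infty].$$
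In all such upper limits $\omega'=\omega$ is allowed, so they are upper semicontinuous in $\omega$. The function $\Phi^\circ(\omega;\cdot)$ is $\ell$-Lipschitz and positively homogeneous. Splitting the increment into two shows that it is subadditive.

**Theorem 1.** *Let $\Phi$ and $\Gamma$ be as above, and let $G:D\to V$ and $E:D\to\mathcal Y$ be strictly differentiable at $\hat z$. Assume that $\hat E=0$, that $\hat E'$ has property* (R), *and that the system*
$$\Phi(\omega,z)<0\ \ (\omega\in\Omega),\qquad G(z)\in\Gamma,\qquad E(z)=0\tag{2}$$
*has no solution in some neighbourhood of $\hat z$. Assume also that $\hat E'd=0$, that $\hat G''(d)$ and $\hat E''(d)$ exist, that $\Gamma^\circ:=\Gamma^\circ(\hat G,\hat G'd)\ne\varnothing$, and that $q<+\infty$ on $\Omega$.*

*Then there are $m\in\mathcal M(\Omega)$, $v^*\in V^*$, and $e^*\in\mathcal Y^*$, not all zero, such that $q$ is $m$-integrable, $v^*\le0$ on $\Gamma-\hat G$, and*
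$$\int_\Omega\Phi^\circ(\cdot\,;z)\,dm+v^*(\hat G'z)+e^*(\hat E'z)\ge0\qquad(z\in Z),\tag{3}$$
$$2\int_\Omega q\,dm+v^*(\hat G''(d))+e^*(\hat E''(d))\ge2\delta^*(v^*;\Gamma^\circ).\tag{4}$$

*Proof.* If the range of $\hat E'$ is not dense, take $m=0$, $v^*=0$, and a nonzero $e^*$ annihilating the range, with its sign chosen so that $e^*(\hat E''(d))\ge0$. We may therefore assume that Lemma 2 applies to $A=\hat E'$.

Let $\mathcal C$ be the set of all $(c,v,y)\in C(\Omega)\times V\times\mathcal Y$ for which some $z\in Z$ satisfies
$$q+\Phi^\circ(\cdot\,;z)<c\ \text{ on }\Omega,\qquad \hat G'z+\tfrac12\hat G''(d)-v\in\Gamma^\circ,\qquad \hat E'z+\tfrac12\hat E''(d)=y.\tag{5}$$
This set is convex. It is nonempty because $\Gamma^\circ\neq\varnothing$ and the upper semicontinuous function $q<+\infty$ is bounded above.

*The set $\mathcal C$ is open.* In (5), the function $c-q-\Phi^\circ(\cdot\,;z)$ is positive and lower semicontinuous, so it has a positive lower bound. Hence the first two relations survive small changes of $c$, $v$, and $z$. After a small change of $y$, the third is restored by a small change of $z$, by Lemma 2 applied to an affine map.

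*The origin is not in $\mathcal C$.* Suppose that $z$ satisfies (5) with $(c,v,y)=0$. Then $E_\varepsilon(z)\to0$ by (1), so Lemma 2 gives $z_\varepsilon\to z$ with $E_\varepsilon(z_\varepsilon)=0$. Again by (1), $G_\varepsilon(z_\varepsilon)$ tends to a point of $\Gamma^\circ$. For small $\varepsilon$, the point $\hat z+\varepsilon d+\varepsilon^2z_\varepsilon$ therefore satisfies the last two relations of (2). It must violate the first at some $\omega_\varepsilon$, and so
$$0\le\frac{\Phi(\omega_\varepsilon,\hat z+\varepsilon d)}{\varepsilon^2}+\frac{\Phi(\omega_\varepsilon,\hat z+\varepsilon d+\varepsilon^2z)-\Phi(\omega_\varepsilon,\hat z+\varepsilon d)}{\varepsilon^2}+\ell\|z_\varepsilon-z\|.$$
Along some sequence $\varepsilon\to0+$, the points $\omega_\varepsilon$ converge to a point $\omega$. Then $0\le q(\omega)+\Phi^\circ(\omega;z)$, contrary to (5).

*Separation.* There is now a nonzero continuous functional $(m,v^*,e^*)$ that is nonnegative on $\mathcal C$. Since $c$ can be increased freely in (5), $m$ is a positive functional, that is, $m\in\mathcal M(\Omega)$.

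Fix $z\in Z$ and $v\in\Gamma^\circ$. The upper semicontinuous function $c_\infty=q+\Phi^\circ(\cdot\,;z)$ is the decreasing limit of the continuous functions
$$c_n(\omega)=\frac1n+\sup_{\omega'\in\Omega}\bigl(\max\{c_\infty(\omega'),-n\}-n\operatorname{dist}(\omega,\omega')\bigr)>c_\infty(\omega).$$
Evaluate the functional at $(c_n,\ \hat G'z+\frac12\hat G''(d)-v,\ \hat E'z+\frac12\hat E''(d))\in\mathcal C$. Monotone convergence gives
$$\int_\Omega\bigl(q+\Phi^\circ(\cdot\,;z)\bigr)dm+v^*\bigl(\hat G'z+\tfrac12\hat G''(d)\bigr)+e^*\bigl(\hat E'z+\tfrac12\hat E''(d)\bigr)\ge v^*(v).\tag{6}$$
Taking $z=0$ proves that $q$ is integrable and that (4) holds. Replacing $z$ by $nz$, dividing by $n$, and letting $n\to\infty$ proves (3).

Finally, let $\gamma\in\Gamma$ and $h=\hat G'd$. The identity
$$\hat G+\varepsilon h+\varepsilon^2(v'+\gamma-\hat G)=(1-\varepsilon^2)\Bigl(\hat G+\varepsilon h+\varepsilon^2\,\frac{v'+\varepsilon h}{1-\varepsilon^2}\Bigr)+\varepsilon^2\gamma$$
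and the convexity of $\Gamma$ show that $\Gamma^\circ+(\gamma-\hat G)\subset\Gamma^\circ$. By (4), $v^*$ is bounded above on the nonempty set $\Gamma^\circ$. Hence $v^*(\gamma-\hat G)\le0$. □

## 4. THE ABSTRACT CONTROL PROBLEM

Let $Z=X\times U$, let $D\subset Z$ be open, and let $T,S$ be compact metric spaces. Let $\Gamma\subset V$ be closed and convex with nonempty interior. Given $f:T\times D\to\mathbf R$, $g:S\times D\to\mathbf R$, and maps $G,H,K$ from $D$ into $V,W,Y$, problem $(\mathcal P)$ is to minimize $F(z)=\sup_{t\in T}f(t,z)$ over $z=(x,u)\in D$ subject to
$$g(s,z)\le0\ \ (s\in S),\qquad G(z)\in\Gamma,\qquad H(z)=0,\qquad K(z)=0.$$

The following notions are those of [13]. An admissible point $\hat z$ is *regular* if

- for $z$ near $\hat z$, the functions $f,g$ are upper semicontinuous in the parameter, and Lipschitz in $z$ uniformly in the parameter;
- $G,H,K$ are strictly differentiable at $\hat z$;
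- $\hat H_u$ has a right inverse operator, $\hat K_x$ is Fredholm, and $\hat K_u$ is compact.

Let $\Omega$ be the disjoint union of $T$ and $S$. Put $\Phi=f-\hat F$ on $T$ and $\Phi=g$ on $S$. For a direction $d\in Z$, let $\Phi_0=\Phi(\cdot\,,\hat z)\le0$ and $\Phi_1=\Phi^\circ(\cdot\,;d)$, and define
$$\Phi_2(\omega):=\limsup_{(\omega',\varepsilon)\to(\omega,0+)}2\,\frac{\Phi(\omega',\hat z+\varepsilon d)-\Phi_0(\omega')-\varepsilon\Phi_1(\omega')}{\varepsilon^2}.\tag{7}$$
With $\Omega_0=\{\Phi_0=\Phi_1=0\}$ and $\Omega_+=\{\Phi_0<0<\Phi_1\}$, set
$$\sigma(\omega):=\begin{cases}\displaystyle\liminf_{\omega'\to\omega,\ \omega'\in\Omega_+}\frac{\Phi_1(\omega')^2}{4\Phi_0(\omega')},&\omega\in\Omega_0\cap\partial\Omega_+,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{8}$$

The direction $d$ is *critical* if $\Phi_1\le0$ on $\{\Phi_0=0\}$ and
$$\hat G'd\in\overline{\operatorname{cone}}(\Gamma-\hat G),\qquad\hat H'd=0,\qquad\hat K'd=0.$$
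It is *regular* if $\Phi_2$ and $\sigma$ are finite, $\hat G''(d),\hat H''(d),\hat K''(d)$ exist, and $\Gamma^\circ(\hat G,\hat G'd)\ne\varnothing$.

**Theorem 2** ([13, Theorem 3]). *Let $\hat z$ be a regular local solution of $(\mathcal P)$, and let $d$ be a regular critical direction. Then there are $m\in\mathcal M(\Omega)$, $v^*\in V^*$, $w^*\in W^*$, and $y^*\in Y^*$, not all zero, such that*
$$\operatorname{supp}m\subset\Omega_0,\qquad v^*\le0\ \text{ on }\Gamma-\hat G,\qquad v^*(\hat G'd)=0,\tag{9}$$
$$\int_\Omega\Phi^\circ(\cdot\,;z)\,dm+v^*(\hat G'z)+w^*(\hat H'z)+y^*(\hat K'z)\ge0\qquad(z\in Z),\tag{10}$$
$$\int_\Omega(\Phi_2-2\sigma)\,dm+v^*(\hat G''(d))+w^*(\hat H''(d))+y^*(\hat K''(d))\ge2\delta^*\bigl(v^*;\Gamma^\circ(\hat G,\hat G'd)\bigr).\tag{11}$$

*Remarks.* 1. The restrictions of $m,\Phi^\circ,\Phi_2,\sigma$ to $T$ are denoted in [13] by $\mu,\hat f^\circ_{[T]},\hat f^{\circ\circ}_{[T]},\hat\sigma_{[f]}$. Their restrictions to $S$ are $\nu,\hat g^\circ_{[S]},\hat g^{\circ\circ}_{[S]},\hat\sigma_{[g]}$. The two first-order inequalities stated there are (10) with $z=(x,0)$ and $z=(0,u)$.

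2. The proof also covers two variations, which are used in Section 5. The operator $\hat K_x$ need only have property (R). Moreover, $\Phi^\circ(\omega;z)$ may be replaced, both in the definition of $\Phi_1$ and in (10), by any majorant that is bounded and upper semicontinuous in $\omega$ for each $z$.

*Proof of Theorem 2.* We first show that
$$q=-\infty\ \text{ off }\Omega_0,\qquad 2q\le\Phi_2-2\sigma\ \text{ on }\Omega.\tag{12}$$
Since $\Phi_2$ is finite, (7) gives
$$q(\omega)\le\tfrac12\Phi_2(\omega)+\limsup_{(\omega',\varepsilon)\to(\omega,0+)}\frac{\Phi_0(\omega')+\varepsilon\Phi_1(\omega')}{\varepsilon^2}.$$
The functions $\Phi_0\le 0$ and $\Phi_1$ are upper semicontinuous, and $\Phi_1$ is bounded. By criticality, the complement of $\Omega_0$ is the open set $\{\Phi_0<0\}\cup\{\Phi_1<0\}$. At each of its points the last upper limit is $-\infty$.

Put $s=-\Phi_1^2/(4\Phi_0)$ on $\Omega_+$ and $s=0$ elsewhere. Then
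$$\Phi_0+\varepsilon\Phi_1\le\varepsilon^2s.$$
On $\Omega_+$ this follows by completing the square, and elsewhere both $\Phi_0$ and $\Phi_1$ are nonpositive. By (8), $-\sigma(\omega)=\limsup_{\omega'\to\omega}s(\omega')$ for $\omega\in\Omega_0$. This proves (12).

The same formula shows that $-\sigma$ is upper semicontinuous, since it is nonnegative and vanishes off the closed set $\Omega_0$. Thus $\Phi_2-2\sigma$ is Borel and bounded above.

Now put $E=(H,K)$. By Lemma 1, $\hat E'$ has property (R). A solution $z$ of (2) near $\hat z$ would be admissible, and it would satisfy $F(z)<\hat F$ because the supremum defining $F(z)$ is attained. So there is no such solution, and Theorem 1 gives $m$, $v^*$, and $e^*=(w^*,y^*)$.

Inequality (3) gives (10), and (4) together with (12) gives (11). Since $q$ is integrable, $m$ vanishes off $\Omega_0$. Hence (10) with $z=d$ yields $v^*(\hat G'd)\ge0$. The reverse inequality holds because $v^*\le0$ on $\Gamma-\hat G$ and $\hat G'd\in\overline{\operatorname{cone}}(\Gamma-\hat G)$. □

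## 5. PROBLEMS GOVERNED BY ORDINARY DIFFERENTIAL EQUATIONS

Keep $T,S,\Omega$ as above. Let $\theta_1,\dots,\theta_N:\Omega\to[a,b]$ be continuous, and write $x[\omega]=(x(\theta_1(\omega)),\dots,x(\theta_N(\omega)))$. An *arc* is a pair $(x,u)$, where $x:[a,b]\to\mathbf R^n$ is absolutely continuous and $u$ is bounded and measurable. We minimize $F=\sup_{\omega\in T}f(\omega,x[\omega])$ over the arcs satisfying
$$g(\omega,x[\omega])\le0\ \ (\omega\in S),\qquad k(x(r_1),\dots,x(r_\varrho))=0,$$
$$G(t,x(t),u(t))\in\Gamma,\qquad H(t,x(t),u(t))=0,\qquad\dot x(t)=K(t,x(t),u(t))\quad\text{a.e.}$$
Here $u,G,H,k$ take values in Euclidean spaces, the times $r_j\in[a,b]$ are fixed, and $\Gamma$ is closed and convex with nonempty interior. Local solutions are understood in the uniform norm of $(x,u)$.

The problem of [13, Section 5] is obtained by taking for $T$ and $S$ the disjoint unions of its parameter sets. The $\theta_j$ are then the coordinate functions, supplemented by unused constant times.

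Let $\Psi(\omega,y)$ be $f(\omega,y)-\hat F$ on $T$ and $g(\omega,y)$ on $S$. Put $\mathbf\Gamma=\{v\in L^\infty:v(t)\in\Gamma\text{ a.e.}\}$ and $\mathcal K=\overline{\operatorname{cone}}(\mathbf\Gamma-\hat G)$. An admissible arc $(\hat x,\hat u)$ is *regular* if the following hold.

- On a tube $|y-\hat x[\omega]|<\varepsilon_0$, the function $\Psi$ is upper semicontinuous in $\omega$ and uniformly Lipschitz in $y$. The map $k$ is strictly differentiable at $(\hat x(r_j))_j$.
- On a tube about $(\hat x,\hat u)$, the maps $G,H,K$ are Lebesgue $\times$ Borel measurable. The functions $\hat G,\hat H$ and the derivatives $\hat G',\hat H'$ in $(x,u)$ are bounded, while $\hat K,\hat K'$ are integrable.
- For each $\varepsilon>0$ and $L\in\{G,H,K\}$, there is $\delta>0$ such that, for a.e. $t$, the map $L(t,\cdot)-\hat L'(t)$ is $\ell_L(t)$-Lipschitz on the $\delta$-ball about $(\hat x(t),\hat u(t))$. Here $\ell_G=\ell_H=\varepsilon$, and $\ell_K$ is some function with $\int_a^b\ell_K\le\varepsilon$.
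- There are $v_1,\dots,v_\iota\in\mathcal K\cap(-\mathcal K)$ such that $\det(JJ^T)$ has a positive essential lower bound, where
$$J=\begin{pmatrix}\hat G_u&v_1&\cdots&v_\iota\\ \hat H_u&0&\cdots&0\end{pmatrix}.$$

Define
$$\Psi^\circ(\omega;y):=\limsup_{(\omega',y',\varepsilon)\to(\omega,\hat x[\omega],0+)}\frac{\Psi(\omega',y'+\varepsilon y)-\Psi(\omega',y')}{\varepsilon}.$$
This function is upper semicontinuous in $\omega$, and sublinear and uniformly Lipschitz in $y$. Let $\partial\Psi(\omega)$ be the set of row vectors $\alpha=(\alpha_1,\dots,\alpha_N)\in(\mathbf R^n)^N$ with $\alpha y\le\Psi^\circ(\omega;y)$ for all $y$. The map $\partial\Psi$ has nonempty values and compact graph. Every such map has a Borel selection, by [9].

For an arc $d=(\xi,\eta)$, put
$$h=\hat G_x\xi+\hat G_u\eta,\qquad\Phi(\omega,x,u)=\Psi(\omega,x[\omega]),\qquad\Phi_1(\omega)=\Psi^\circ(\omega;\xi[\omega]).$$
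Define $\Phi_0,\Phi_2,\sigma$ from these as in Section 4. The arc $d$ is *critical* if $\Phi_1\le0$ on $\{\Phi_0=0\}$, $h\in\mathcal K$, and
$$\hat H_x\xi+\hat H_u\eta=0,\qquad\dot\xi=\hat K_x\xi+\hat K_u\eta,\qquad\sum_j\hat k_{x_j}\xi(r_j)=0.$$
It is *regular* if $\Phi_2,\sigma$ are finite, $\mathbf\Gamma^\circ(\hat G,h)\ne\varnothing$, and the second directional derivatives $\hat G'',\hat H'',\hat K'',\hat k''$ along $d$ exist. The limits are taken in $L^\infty$ for $G,H$ and in $L^1$ for $K$.

Thus the terms $\hat f^{\circ\circ}$, $\hat g^{\circ\circ}$, and $\hat\sigma$ of [13, Section 5] are computed along the arc, which is how they arise in the proof given there. All second derivatives carry the factor $2$, as in Section 3.

Write $\mathcal H=p^TK+\varphi^TG+\psi^TH$, and let $\chi_A$ be the characteristic function of $A$.

**Theorem 3** ([13, Theorem 4]). *Let $(\hat x,\hat u)$ be a regular local solution and $(\xi,\eta)$ a regular critical arc. Then there are $m\in\mathcal M(\Omega)$ supported in $\{\Phi_0=0\}$, integrable functions $\varphi,\psi$, a vector $\lambda$, and a right continuous function $p$ of bounded variation with $p(b)=0$, not all zero, and a Borel selection $\alpha$ of $\partial\Psi$, with the following properties. If*
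$$\rho(A):=\sum_{j=1}^N\int_\Omega\chi_A(\theta_j(\omega))\,\alpha_j(\omega)\,dm(\omega)+\sum_{j=1}^{\varrho}\chi_A(r_j)\,\lambda^T\hat k_{x_j},$$
*then*
$$\sup_{v\in\Gamma}\varphi^Tv\le\varphi^T\hat G,\qquad\varphi^Th=0,\qquad\hat{\mathcal H}_u=0\quad\text{a.e.},\tag{13}$$
$$p^T(a)=-\rho(\{a\}),\qquad p^T(t)=\rho(]t,b])+\int_t^b\hat{\mathcal H}_x\,ds\quad(a\le t\le b),\tag{14}$$
$$\int_\Omega(\Phi_2-2\sigma)\,dm+\int_a^b\hat{\mathcal H}''\,dt+\lambda^T\hat k''\ge2\sup_{v\in\mathbf\Gamma^\circ(\hat G,h)}\int_a^b\varphi^Tv\,dt.\tag{15}$$

*Proof.* The choice of spaces and the use of $J$ follow [13]. Take $X=C([a,b];\mathbf R^n)$, and let $U,V,W$ be the appropriate $L^\infty$ spaces. Let $Y$ be the product of $\{y\in X:y(a)=0\}$ and the target space of $k$. Regard $G,H$ as superposition maps, and set
$$\mathbf K(x,u)=\Bigl(\int_a^{\,\cdot}K(s,x(s),u(s))\,ds-x+x(a),\ \ k(x(r_1),\dots,x(r_\varrho))\Bigr).$$
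The assumptions give the strict differentiability of these three maps and the existence of their second derivatives along $d$.

Let $R$ consist of the rows of the bounded matrix $J^T(JJ^T)^{-1}$ that correspond to $u$. Then $w\mapsto R\binom0w$ is a right inverse of $\hat H_u$. For $B_0(y,c)=-y$ we have
$$(I-\hat{\mathbf K}_xB_0)(y,c)=\Bigl(\int_a^{\,\cdot}\hat K_xy\,ds,\ \ c+\sum_j\hat k_{x_j}y(r_j)\Bigr).$$
This operator and $\hat{\mathbf K}_u$ are compact by the Arzelà–Ascoli theorem.

By the Lipschitz condition, $\Phi(\omega,x,u)$ and $\Psi^\circ(\omega;x[\omega])$ are upper semicontinuous in $\omega$, and the latter is bounded in $\omega$ and majorizes $\Phi^\circ(\omega;(x,u))$. Hence Theorem 2 applies, in the form of Remark 2.

Write $y^*(y,c)=\int y^Td\zeta+\lambda^Tc$, where $\zeta$ is a vector measure with $\zeta(\{a\})=0$, and put $p(t)=\zeta(]t,b])$. By Fubini's theorem, $y^*(\int_a^{\,\cdot}L\,ds,0)=\int_a^bp^TL\,dt$ for integrable $L$. Thus (10), applied to $z=(0,\pm u)$, gives
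$$v^*(\hat G_uu)+w^*(\hat H_uu)=-\int_a^bp^T\hat K_uu\,dt.\tag{16}$$

The set $\mathbf\Gamma-\hat G$, and hence $\mathcal K$, is invariant under multiplication by measurable functions with values in $[0,1]$. Since $v^*\le0$ on $\mathcal K$ and $\pm v_j\in\mathcal K$, it follows by linearity that $v^*(c_jv_j)=0$ for every scalar $c_j\in L^\infty$. So the left side of (16) equals $(v^*,w^*)\bigl(J\binom uc\bigr)$ for every bounded measurable $c=(c_j)$. Substituting $\binom uc=J^T(JJ^T)^{-1}\binom vw$ shows that $(v^*,w^*)$ has the integrable density
$$(\varphi^T,\psi^T)=-p^T\hat K_uR.$$

Now (16) says that $\hat{\mathcal H}_u=0$, and (11) becomes (15). Testing $v^*\le0$ on $\chi_A(v-\hat G)$, with $v$ in a countable dense subset of $\Gamma$, gives the first part of (13). Testing on $\chi_Ah$ gives $\varphi^Th\le0$ a.e., and equality follows from $v^*(h)=0$. The multipliers $m,\varphi,\psi,\lambda,p$ determine $m,v^*,w^*,y^*$, so they are not all zero.

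It remains to prove (14). For $z=(x,0)$, inequality (10) reads $\Lambda(x)\le\Pi(x[\cdot])$, where
$$\Lambda(x)=\int x^Td\zeta-p^T(a)x(a)-\int_a^b\hat{\mathcal H}_xx\,dt-\sum_j\lambda^T\hat k_{x_j}x(r_j),$$
$$\Pi(y)=\int_\Omega\Psi^\circ(\omega;y(\omega))\,dm(\omega).$$
The functional $\Pi$ is continuous and sublinear on $L^1(m;\mathbf R^{nN})$. Applying the inequality to $\pm x$ shows that $\Lambda(x)$ depends only on the class of $x[\cdot]$ in this space. By the Hahn–Banach theorem, there is a bounded Borel function $\alpha$ such that
$$\Lambda(x)=\int_\Omega\alpha(\omega)x[\omega]\,dm,\qquad\int_\Omega\alpha y\,dm\le\Pi(y)\quad(y\in L^1).$$
Taking $y=\chi_Ay_0$ with rational vectors $y_0$ shows that $\alpha(\omega)\in\partial\Psi(\omega)$ outside a Borel $m$-null set. On that set, replace $\alpha$ by a Borel selection of $\partial\Psi$.

The formula for $\Lambda$ is the identity of measures
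$$\zeta^T=\rho+\hat{\mathcal H}_x\,dt+p^T(a)\delta_a,$$
where $\delta_a$ is the unit mass at $a$. Its values on $\{a\}$ and on $]t,b]$ give (14). □

## 6. APPLICATION TO A MAYER PROBLEM WITH STATE CONSTRAINTS

Consider the minimization of $f(x(a),x(b))$ subject to
$$g_i(t,x(t))\le0\ \ (a\le t\le b),\qquad l(x(a),x(b))\le0,\qquad k(x(a),x(b))=0,$$
$$G(t,x,u)\le0,\qquad H(t,x,u)=0,\qquad\dot x=K(t,x,u)\quad\text{a.e.},$$
with finitely many scalar functions $g_i$. This is the problem of Section 5 with $\Gamma$ the nonpositive orthant. The space $T$ is a point, and $S$ consists of a copy of $[a,b]$ for each $g_i$ and a point for each component of $l$. We denote $\partial\Psi,\Phi_2$ on $T$ by $\partial\hat f,\hat f^{\circ\circ}$, and $\partial\Psi,\Phi_2,\sigma$ on the $i$th interval by $\partial\hat g_i,\hat g_i^{\circ\circ},\sigma_i$.

Regularity and criticality are defined as in Section 5, with the following changes.

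- The map $l$ is strictly differentiable at $(\hat x(a),\hat x(b))$, and $\hat l''$ exists in the direction $(\xi(a),\xi(b))$.
- The determinant condition is imposed with $v_i=\sqrt{-\hat G_i}\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. It is not assumed that $\pm v_i\in\mathcal K$.
- The conditions $h\in\mathcal K$ and $\mathbf\Gamma^\circ(\hat G,h)\neq\varnothing$ are replaced by these: for each $i$, $h_i\le0$ a.e. on $\{\hat G_i=0\}$, and $h_i^2/\hat G_i$ is essentially bounded on $\{\hat G_i<0<h_i\}$.

**Theorem 4** ([13, Theorem 5]). *Let $(\hat x,\hat u)$ be a regular local solution and $(\xi,\eta)$ a regular critical arc. Then there are $\nu_i\in\mathcal M([a,b])$, a number $\mu_0\ge0$, vectors $\mu\ge0$ and $\lambda$, integrable functions $\varphi\ge0$ and $\psi$, and an absolutely continuous function $p$, not all zero, together with $\alpha\in\partial\hat f$ and Borel selections $\beta_i$ of $\partial\hat g_i$, such that*
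$$\int\hat g_i\,d\nu_i=0,\qquad\mu^T\hat l=0,\qquad\varphi^T\hat G=\varphi^Th=0\quad\text{a.e.},$$
$$\bigl(-p^T(a),\,p^T(b)\bigr)=\mu_0\alpha+\mu^T\hat l'+\lambda^T\hat k'+\Bigl(\sum_i\int_{[a,b]}\beta_i\,d\nu_i,\ 0\Bigr),$$
$$-\dot p^T=\hat{\mathcal H}_x,\qquad\hat{\mathcal H}_u=0\quad\text{a.e.},$$
$$\mu_0\hat f^{\circ\circ}+\mu^T\hat l''+\lambda^T\hat k''+\sum_i\int_{[a,b]}(\hat g_i^{\circ\circ}-2\sigma_i)\,d\nu_i+\int_a^b\hat{\mathcal H}''\,dt\ge0.$$
*Here $\mathcal H$ is formed with the adjoint variable $p(t)+\sum_i\int_{]t,b]}\beta_i^T\,d\nu_i$. If $\hat K_u$ is essentially bounded, then so are $\varphi$ and $\psi$.*

*Proof.* For some $c>0$ we have $h_i\le2c\sqrt{-\hat G_i}$ a.e. for all $i$. Completing the square once more gives
$$\hat G_i+\varepsilon h_i\le\varepsilon^2c^2\chi_{\{\hat G_i<0\}}.$$
Hence, for every $\delta>0$, the function $v^\delta$ with components $-c^2\chi_{\{\hat G_i<0\}}-\delta$ lies in $\mathbf\Gamma^\circ(\hat G,h)$. In particular, $h=\lim_{\varepsilon\to0+}(h+\varepsilon v^\delta)\in\mathcal K$. The same argument with $\pm v_i$ in place of $h$ gives $\pm v_i\in\mathcal K$.

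Thus Theorem 3 applies. Let $\mu_0,\mu,\nu_i$ be the parts of its measure $m$, and let $\bar p$ be its adjoint function. At the point of $S$ belonging to $l_j$ we have $\partial\Psi=\{\hat l_j'\}$ and $\Phi_2=\hat l_j''$. Also, $\sigma$ vanishes at isolated points.

The support condition and (13) give the sign and complementarity conditions and $\hat{\mathcal H}_u=0$. Consequently,
$$\int_a^b\varphi^Tv^\delta\,dt=-\delta\sum_i\int_a^b\varphi_i\,dt\to0\quad\text{as }\delta\to0+,$$
so (15) gives the second-order inequality.

Write $(c_1,c_2)=\mu_0\alpha+\mu^T\hat l'+\lambda^T\hat k'$, and define $p^T(t)=c_2+\int_t^b\hat{\mathcal H}_x\,ds$, with $\mathcal H$ formed from $\bar p$. Then (14) becomes
$$\bar p^T(t)=p^T(t)+\sum_i\int_{]t,b]}\beta_i\,d\nu_i\quad(t<b),\qquad\bar p^T(a)=-c_1-\sum_i\beta_i(a)\nu_i(\{a\}).$$
These relations give the adjoint equation and the boundary conditions. If all the new multipliers vanished, so would $m$ and $\bar p$, contrary to Theorem 3. The last assertion follows from $(\varphi^T,\psi^T)=-\bar p^T\hat K_uR$. □
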